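# The Exact Minimax Risk of Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can learn from $m$ examples selected out of $T$ labeled ones, in the worst case over classes of $N$ hypotheses. For every bounded loss on a finite label set, the minimax risk converges to a channel capacity formula when $\ln N$, $m$ and $T$ grow proportionally. Importance sampling with capped weights and a constant number of batches comes arbitrarily close to this limit. The matching lower bound also covers methods that repeatedly score the whole pool. For classification the formula gives a sharp threshold: selection costs nothing exactly when the selected fraction is at least twice the full-data minimax error. We also prove a finite-sample sampling rate bound in which the disagreement coefficient is replaced by a constant that depends only on the loss.

## 1 Introduction

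Subset selection tries to obtain the accuracy of a large labeled dataset while training on a small part of it. Many selection rules are in use, based on uncertainty, diversity or gradients. It is much less clear what the best possible rule could achieve.

Citovsky et al. (2023) proposed IWeS, which selects examples in batches, uses earlier models and the label to set each sampling probability, and trains with inverse probability weights. They analyzed an idealized sequential version for finite classes and bounded losses. It has excess risk $\tilde O(1/\sqrt T)$ and selects about $\theta_{\rm S}L^*T$ examples. Here $L^*$ is the best loss in the class and $\theta_{\rm S}$ is a label-aware disagreement coefficient. This coefficient can be of order $N$, and the bound is vacuous once $\theta_{\rm S}\ge 1/L^*$.

Their work raises three questions. How much of the data can be discarded? Is importance weighting in batches the right way to discard it? Is the disagreement coefficient needed? We answer all three in the minimax sense, in the same setting of finite classes and bounded losses.

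The main idea is to view the prediction of the best hypothesis as the output of a channel whose input is the label. A selector that sees labels controls the input distribution of this channel, so what it can learn is governed by a capacity.

Our contributions are the following.

1. We find the exact limiting minimax risk for every bounded loss and every sampling fraction (Theorem 3.1). It is approached by Capacity Weighted Selection (CaWS), a batch streaming algorithm with capped importance weights. The lower bound also holds for pool-based algorithms.

2. We evaluate the limit for classification with any number of classes (Theorem 3.2). If the full-data minimax error is $V_1<1/2$, a fraction $2V_1$ of the data is necessary and sufficient to attain it.

3. We show that $\lceil 12\kappa\ln(N/\delta)/\lambda^2\rceil$ selected examples suffice for risk $(1+\lambda)L^*+4\ln(N/\delta)/(\lambda T)$, for every class and every $T$ (Theorem 3.3). The constant $\kappa$ depends only on the loss and never exceeds the number of labels.

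These results are statistical. Our algorithms use distributions over the whole class and output predictors outside it, and we do not claim that they are computationally efficient.

### 1.1 Related Work

**Importance sampling.** IWeS descends from the IWAL algorithm of Beygelzimer et al. (2009). Mineiro and Karampatziakis (2013) sample in proportion to the loss of a pilot model, with a bound that depends on the quality of that model. Fithian and Hastie (2014) analyze local case-control sampling for logistic regression, and a version of their rule appears in our proof of Theorem 3.2. In the realizable case, boosting by filtering (Freund, 1995) already trains on a number of examples polylogarithmic in the target accuracy.

**Active learning.** For binary classification, Hanneke (2025) removes the disagreement coefficient from the leading term of the agnostic label complexity. Without access to labels, a term depending on the star number is unavoidable (Hanneke and Yang, 2015). Theorem 3.3 has no such term and holds for general losses. Castro et al. (2023) combine exponential weights with importance weighted label queries for binary prediction.

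**Limits of data selection.** Sharp asymptotics are available for particular parametric models (Sorscher et al., 2022; Kolossov et al., 2024). Hanneke et al. (2025) and Borodow (2026) fix an empirical risk minimizer and let the selector know the entire population. Inane et al. (2026) show that finding the best subset can require a large validation set. To our knowledge, the minimax risk of label-aware selection for general classes and losses had not been determined.

**Techniques.** The mix loss and the use of random experts in lower bounds come from prediction with expert advice (Cesa-Bianchi et al., 1997; Vovk, 1998). When nothing is discarded, our formula is the statistical counterpart of their optimal bounds. We limit the number of batches by an entropy increment argument (Tao, 2006). Our lower bound combines a strong converse (Wolfowitz, 1957) with a hidden-coordinate construction (Shamir, 2014). Theorem 3.3 solves a minimax problem at each step, as in exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). Its constant $\kappa$ is a variant of total sensitivity (Langberg and Schulman, 2010).

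## 2 The CaWS Algorithm

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, let $\mathcal Z$ be a prediction space, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$. We assume that the set of loss vectors $\ell(z,\cdot)$ is closed, and we shift $\ell$ so that its minimum is zero. To avoid measurability questions, the input space $\mathcal X$ is countable.

The class $\mathcal H$ contains at most $N$ functions from $\mathcal X$ to $\mathcal Z$. The examples $(x_t,y_t)$, $t\le T$, are i.i.d. from $\mathcal D$. We write $L(f)=\mathbb E_{\mathcal D}\,\ell(f(X),Y)$ and $L^*=L(h^*)=\min_{h\in\mathcal H}L(h)$. The loss of a randomized prediction is its expected loss. All distributions on $\mathcal Z$ are finitely supported.

We consider two kinds of algorithms. Both may be randomized, select at most $m$ examples, and output an arbitrary predictor.

- A **streaming algorithm** selects example $t$ with probability $p_t(x_t,y_t)$. The function $p_t$ and the output depend on the data only through previously selected examples and their arrival times.
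- A **pool algorithm** adaptively chooses unselected examples and either *selects* or *probes* them. Selecting reveals the example. Probing reveals one bit $F(x_i,y_i)$, for any function $F$ of the algorithm's choice.

A streaming algorithm is a pool algorithm with $T$ probes. Our lower bound allows $e^{o(T)}$ probes. This is enough to compute margins, embeddings and gradients of polynomial size on the whole pool many times. Some limit is necessary, since an unrestricted selector could train on all of the data itself.

CaWS summarizes its earlier models by a *context* $u(x)$ that takes finitely many values. We call the joint law $P$ of a finitely valued context $U$ and a label $Y$ a *source*. Its Bayes risk is $\mathcal B(P)=\min_g\mathbb E_P\,\ell(g(U),Y)$. A *sampling rule* is a function $p(u,y)\in[0,1]$.

For a distribution $\pi$ on $\mathcal Z$ and numbers $p>0$, $\eta\ge0$, define the importance weighted mix loss
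$$M_{p,\eta}(\pi,y)=-p\ln\mathbb E_{z\sim\pi}\,e^{-\eta\ell(z,y)/p}.$$
It lies in $[0,\eta]$ and is convex in $\pi$. For a positive sampling rule $p$, the best mix loss achievable from the context alone is
$$\Gamma_P(p,\eta)=\inf_{(\pi_u)}\mathbb E_P\,M_{p(U,Y),\eta}(\pi_U,Y).$$
When $\pi$ is a distribution on $\mathcal H$, we write $\pi(x)$ for the law of $h(x)$ under $h\sim\pi$.

**Algorithm 1: Capacity Weighted Selection (CaWS)**

*Input:* $T$, $m$, the ratios $\rho\approx(\ln N)/T$ and $s\approx m/T$, and a slack $\xi\in(0,s/2)$.

Set $\bar\eta=(\rho+\xi)/\xi$, $R=\lceil2\bar\eta^2\xi^{-2}\ln K\rceil$, $n_0=\lfloor\sqrt T\rfloor$ and $n=\lfloor T/R\rfloor-n_0$. Let $\mathcal S=\emptyset$ and let $u_1$ be constant. For $r=1,\dots,R$:

1. **Estimate.** Select the next $n_0$ examples, without adding them to $\mathcal S$. Let $\hat P_r$ be the empirical law of $(u_r(x),y)$ on them.
2. **Design.** Choose $(p_r,\eta_r)$ to maximize $(\Gamma_{\hat P_r}(p,\eta)-\rho-\xi)/\eta$, subject to $\xi\le p\le1$, $\mathbb E_{\hat P_r}p\le s-\xi$ and $\xi\le\eta\le\bar\eta$.
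3. **Sample.** Select each of the next $n$ examples with probability $p=p_r(u_r(x),y)$. If it is selected, add $(x,y,\eta_r/p)$ to $\mathcal S$.
4. **Train.** For each time $t$ in this batch, let $\pi_t(h)\propto\exp(-\sum w\,\ell(h(x),y))$, where the sum is over the triples $(x,y,w)\in\mathcal S$ that arrived before $t$. Let $\bar\pi_r$ be the average of these $n$ distributions.
5. **Refine.** Put $\sigma_r(x,y)=M_{p_r(u_r(x),y),\eta_r}(\bar\pi_r(x),y)$ and $u_{r+1}(x)=\big(u_r(x),(\lfloor4\sigma_r(x,y)/\xi\rfloor)_{y\in\mathcal Y}\big)$.

*Output:* $\hat f=g\circ u_r$, where $r\le R$ minimizes $\mathcal B(\hat P_r)$ and $g$ is a Bayes rule for $\hat P_r$. If the budget $m$ would ever be exceeded, stop and output any predictor.

As in IWeS, training takes place only between batches, and the inverse probabilities are capped, here at $1/\xi$. The number of batches does not grow with $T$. The algorithm does not need to know $L^*$.

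The design step is related to the two-model disagreement of IWeS. For small $\eta/p$, the mix loss is approximately $\eta\,\mathbb E_\pi\ell-\frac{\eta^2}{2p}\operatorname{Var}_\pi\ell$. Maximizing this under a budget makes $p$ proportional to the root mean square of $\ell(z,y)-\ell(z',y)$, for two independent predictions $z,z'\sim\pi$. This is only intuition and is not used in the proofs.

## 3 Theoretical Guarantees

We first give the best achievable risk for a given sampling rate, and then the rate needed for a given risk. All proofs are in Appendix A.

### 3.1 Generalization bounds

A *channel* $W$ for a source $P$ assigns to each pair $(u,y)$ a distribution $W_{u,y}$ on $\mathcal Z$. With $Z\sim W_{U,Y}$, its loss is $\ell(P,W)=\mathbb E\,\ell(Z,Y)$. For a sampling rule $p$, let $Q\sim\mathrm{Bernoulli}(p(U,Y))$ and define
$$I(p,W)=\inf_{(\pi_u)}\mathbb E_P\big[p(U,Y)\,\mathrm{KL}(W_{U,Y}\|\pi_U)\big]=\Pr(Q=1)\,I(Y;Z\mid U,Q=1).$$

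**Definition 3.1.** The *selection capacity* at rate $s$ is
$$C_s(P,W)=\max\{I(p,W):\mathbb E_P\,p\le s\}.$$
Taking the supremum over all sources and channels, let
$$\Psi(\nu,\rho,s)=\sup\{\mathcal B(P):\ \ell(P,W)\le\nu,\ \ C_s(P,W)\le\rho\}.$$

At $s=1$ the selection capacity is the mutual information $I(Y;Z\mid U)$. If $P$ has full support and $s$ is small, it is $s$ times the largest Shannon capacity among the channels $y\mapsto W_{u,y}$. The function $\Psi$ depends only on the loss.

**Theorem 3.1.** *Fix $\rho>0$ and $s\in(0,1]$. Let $T\to\infty$ with $(\ln N)/T\to\rho$ and $m/T\to s$.*

*(a) Fix $\xi\in(0,s/2)$. With probability $1-o(1)$, CaWS satisfies*
$$L(\hat f)\le\Psi(L^*+\xi,\ \rho+\xi,\ s-2\xi)+o(1).$$
*The $o(1)$ terms are uniform over $\mathcal X$, $\mathcal H$ and $\mathcal D$.*

*(b) Fix $\nu,\epsilon>0$. There are classes of at most $N$ hypotheses with the following property. For every pool algorithm with $e^{o(T)}$ probes, some distribution with $L^*\le\nu$ forces*
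$$L(\hat f)\ge\Psi(\nu,\rho,s)-\epsilon$$
*with probability $1-o(1)$.*

*Consequently, for every $\nu>0$,*
$$\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\text{algorithm}}\ \sup_{\mathcal D:\,L^*\le\nu}\mathbb E\,L(\hat f)\ \longrightarrow\ \Psi(\nu,\rho,s),$$
*whether the infimum is over streaming algorithms or over pool algorithms with $b$ probes, where $T\le b=e^{o(T)}$.*

In this worst-case sense, nothing is gained by retraining after every example, by revisiting the pool, or by enforcing diversity. Particular classes can be easier than the worst case.

### 3.2 Sampling rate bounds

For classification, $\Psi$ can be computed. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Theorem 3.2.** *Let $\mathcal Z=\mathcal Y$, let $\ell$ be the zero-one loss, and let $0<\nu<1/2$. If $0<\rho<s\,\mathrm{kl}(\nu\|\frac12)$, then $\Psi(\nu,\rho,s)$ is the unique $V\in(\nu,\frac12)$ satisfying*
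$$\min(2V,s)\ \mathrm{kl}\Big(\frac{\nu}{2V}\,\Big\|\,\frac12\Big)=\rho .$$
*For larger $\rho$ we have $\Psi(\nu,\rho,s)\ge\frac12$. In particular, if $\rho>0$ and the full-data risk $V_1=\Psi(\nu,\rho,1)$ is below $\frac12$, then*
$$\Psi(\nu,\rho,s)=V_1\quad\text{if and only if}\quad s\ge2V_1 .$$

For example, take $\nu=0.02$ and $\rho=0.1\,\mathrm{kl}(0.2\|0.5)\approx0.0193$. The full-data minimax error is $5\%$. Selecting one tenth of the data also gives $5\%$, and no smaller fraction does. A uniformly random tenth gives $\Psi(\nu,10\rho,1)\approx19.6\%$.

Theorem 3.1 concerns the regime where $T$ is proportional to $\ln N$. The next result holds for all $N$ and $T$. It depends on the loss through one constant.

**Definition 3.2.** For a distribution $q$ on $\mathcal Y$, let $\beta(q)=\min_z\mathbb E_q\,\ell(z,Y)$. The loss has *sensitivity at most $\kappa\ge1$* if for every $q$ there is a function $\gamma:\mathcal Y\to[0,1]$ such that
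$$\mathbb E_q\,\gamma(Y)\le\kappa\beta(q)\qquad\text{and}\qquad\mathbb E_q\min\{\ell(z,Y),\gamma(Y)\}\ge\beta(q)\ \text{ for all }z.$$

**Proposition 1.** *Every loss has sensitivity at most $K$. If $\ell=\mathsf d^{\,a}$ for some $a\ge1$ and some metric $\mathsf d\le1$ on $\mathcal Z\cup\mathcal Y$, then it has sensitivity at most $3^a$.*

Thus we may take $\kappa=3$ for the zero-one and absolute losses, and $\kappa=9$ for the squared and Brier losses, whatever the number of labels.

**Theorem 3.3.** *Let the loss have sensitivity at most $\kappa$, and let $\lambda\in(0,1]$ and $\delta\in(0,1)$. For every $\mathcal H$ and $T$ there is a streaming algorithm that selects at most*
$$\Big\lceil\frac{12\kappa\ln(N/\delta)}{\lambda^2}\Big\rceil$$
*examples and, for every $\mathcal D$, satisfies with probability at least $1-\delta$*
$$L(\hat f)\le(1+\lambda)L^*+\frac{4\ln(N/\delta)}{\lambda T}.$$

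This algorithm (Algorithm 2 in the appendix) updates after every selected example and outputs a randomized predictor. Choosing $\lambda$ from the data gives the usual first-order rate of learning from all $T$ examples.

**Corollary 3.4.** *Let $d=\ln(4(N+1)/\delta)$. There is a streaming algorithm that does not know $L^*$ and, with probability at least $1-\delta$, selects $O(\kappa(L^*T+d))$ examples and satisfies*
$$L(\hat f)-L^*=O\big(\sqrt{L^*d/T}+d/T\big).$$

Compared with Citovsky et al. (2023), the corollary replaces $\theta_{\rm S}$ by $\kappa$ and gains a factor $\sqrt{L^*}$ in the leading term of the risk bound.

It also shows that seeing the labels can be worth an exponential factor. For the class of $N$ singletons in the realizable case, active learning needs $\Omega(N)$ labels to reach error a small multiple of $1/N$ (Hanneke and Yang, 2015). Here $O(\ln(N/\delta))$ selected examples suffice.

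Finally, the sampling bound of Theorem 3.3 with $\kappa=K$ cannot be improved in general by more than a constant factor.

**Proposition 2.** *Let $\mathcal Z=\mathcal Y$, $\ell(z,y)=\mathbf 1\{z=y\}$ and $\nu=1/((1+2\lambda)K)$. If $s\le(K-1)\rho/(4\lambda^2)$, then $\Psi(\nu,\rho,s)\ge(1+2\lambda)\nu$.*

Taking $\rho$ small and applying Theorem 3.1(b), the guarantee of Theorem 3.3 requires $\Omega(K\ln N/\lambda^2)$ selected examples for this loss. For $K=2$ it is the zero-one loss with the two predictions renamed.

## 4 Conclusion

The minimax risk of label-aware subset selection is given by a capacity formula, and capped importance weights in a constant number of batches come arbitrarily close to it. For classification, the fraction of data that must be kept is twice the full-data minimax error. At every sample size, the sampling rate can be bounded without a disagreement coefficient. The main remaining question is whether these guarantees can be obtained with polynomially many calls to a weighted risk minimizer.

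## References

- A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. *ICML*, 2009.
- E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
- R. Castro, F. Hellström and T. van Erven. Adaptive selective sampling for online prediction with experts. *NeurIPS*, 2023.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *JACM*, 1997.
- G. Citovsky, G. DeSalvo, S. Kumar, S. Ramalingam, A. Rostamizadeh and Y. Wang. Leveraging importance weights in subset selection. *ICLR*, 2023.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 2014.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
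- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- A. M. Inane, M. Haghifam, G. K. Dziugaite and I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
- G. Kolossov, A. Montanari and P. Tandon. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.
- M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- P. Mineiro and N. Karampatziakis. Loss-proportional subsampling for subsequent ERM. *ICML*, 2013.
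- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.
- T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 2006.
- V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.
- J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1957.

# Supplementary Material

## A Proofs of Theoretical Guarantees

We use the following minimax theorem (Fan, 1953). Let $\mathcal A$ be compact and convex, and let $\mathcal C$ be convex. Suppose $\Phi:\mathcal A\times\mathcal C\to\mathbb R$ is continuous and concave in its first argument and convex in its second. Then $\max_{\mathcal A}\inf_{\mathcal C}\Phi=\inf_{\mathcal C}\max_{\mathcal A}\Phi$.

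From its two expressions, $I(p,W)$ is continuous, concave, nondecreasing and positively homogeneous in $p$. It is convex in $W$.

The Gibbs variational formula gives $M_{p,\eta}(\pi,y)=\min_{\pi'}\{\eta\,\mathbb E_{z\sim\pi'}\ell(z,y)+p\,\mathrm{KL}(\pi'\|\pi)\}$. Applying it to each pair $(u,y)$ shows that, for positive rules,
$$\Gamma_P(p,\eta)=\inf_W\{\eta\,\ell(P,W)+I(p,W)\}.\tag{1}$$

### A.1 Proofs for Section 3.1

**Lemma A.1.** *$\Psi$ is nondecreasing in $\nu$ and $\rho$, nonincreasing in $s$, and continuous where $\nu,\rho,s>0$.*

*Proof.* Monotonicity follows from the definition. Let $\nu'\ge\nu>0$, $\rho'\ge\rho>0$ and $0<s'\le s$. Put $\zeta=1-\rho s'/(\rho's)$ and $\theta=\nu/(\nu'+\zeta)$. By monotonicity, it suffices to prove
$$\Psi(\nu,\rho,s)\ge\theta\,\Psi(\nu',\rho',s').$$

Let $(P,W)$ be feasible for $(\nu',\rho',s')$. By homogeneity, $C_s(P,W)\le(s/s')\rho'$. Mix $W$ with a constant prediction, giving the latter weight $\zeta$. By convexity, $C_s$ is now at most $\rho$, and the loss is at most $\nu'+\zeta$.

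Next multiply $P$ by $\theta$, and put the remaining mass on a new context with a fixed label and a fixed prediction of zero loss. This multiplies the Bayes risk and the loss by $\theta$. It does not increase $C_s$, because a rule $p$ on the new source collects the same information as $\theta p$ on the old one. The resulting pair is feasible for $(\nu,\rho,s)$. ∎

**Lemma A.2.** *If $\mathcal B(\hat P_r)>\Psi(L^*+\xi,\rho+\xi,s-2\xi)$, then*
$$\Gamma_{\hat P_r}(p_r,\eta_r)\ge\eta_rL^*+\rho+\xi.$$

*Proof.* Write $P=\hat P_r$. For rules with $\mathbb E_P\,p\le s-2\xi$ and for $\eta\in[0,\bar\eta]$, let
$$\Phi(p,\eta;W)=I(p,W)+\eta\,(\ell(P,W)-L^*).$$
Fix $W$. If $\ell(P,W)\le L^*+\xi$, the hypothesis forces $C_{s-2\xi}(P,W)>\rho+\xi$, so $\Phi(p,0;W)>\rho+\xi$ for some $p$. Otherwise $\Phi(0,\bar\eta;W)\ge\bar\eta\xi=\rho+\xi$.

By the minimax theorem, a single pair $(p,\eta)$ has $\Phi(p,\eta;W)\ge\rho+\xi$ for all $W$. Replace $p$ by $\max(p,\xi)$. This does not decrease $I$, and the new rule has mean at most $s-\xi$. By (1), $\Gamma_P(p,\eta)\ge\eta L^*+\rho+\xi$. Since $\Gamma_P\le\eta$, we also have $\eta\ge\xi$.

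The pair is therefore feasible in the design step, with objective value at least $L^*$. The maximizer has objective value at least $L^*$ as well, which is the claim. ∎

**Proof of Theorem 3.1(a).** We analyze the algorithm without the stopping rule for the budget. Step 1 shows that this rule is rarely triggered. Below, $(X,Y)\sim\mathcal D$ is a fresh example, and expectations over it are taken with the run of the algorithm fixed. Let $U_r=u_r(X)$ and let $P_r$ be the law of $(U_r,Y)$.

*Step 1: estimation and budget.* The map $u_r$ is fixed before its estimation sample is drawn. It takes at most $(4\bar\eta/\xi+1)^{KR}$ values, a number independent of $T$. Hence, with probability $1-o(1)$,
$$\mathrm{TV}(\hat P_r,P_r)=o(1)\quad\text{for all }r\le R.\tag{2}$$
Each batch then has selection rate at most $s-\xi+o(1)$. By Hoeffding's inequality and $Rn_0=o(T)$, fewer than $m$ examples are selected with probability $1-o(1)$.

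*Step 2: the trained models have small mix loss.* For a sampling time $t$ in batch $r$, write $p_t=p_r(u_r(x_t),y_t)$ and let $Q_t$ indicate selection. Put
$$a_t=\frac{Q_t}{p_t}\Big[M_{p_t,\eta_r}(\pi_t(x_t),y_t)-\eta_r\,\ell(h^*(x_t),y_t)\Big].$$
The first term is the decrease at time $t$ of the logarithm of the normalizing constant of $\pi_t$. That constant starts at no more than $N$ and is always at least the unnormalized weight of $h^*$. Telescoping gives $\sum_ta_t\le\ln N$.

We have $|a_t|\le\bar\eta/\xi$. The conditional mean of $a_t$ given the past is
$$\mathbb E\,M_{p_r(U_r,Y),\eta_r}(\pi_t(X),Y)-\eta_rL^*.$$
Apply Azuma's inequality, and then the convexity of $M$ within each batch. Since $nR=(1-o(1))T$, with probability $1-o(1)$,
$$\frac1R\sum_{r=1}^R\big(\mathbb E\,\sigma_r(X,Y)-\eta_rL^*\big)\le\rho+o(1).\tag{3}$$

*Step 3: they cannot keep improving on the context.* Let $Y'$ be independent of $X$ given $U_r$, with $(U_r,Y')\sim P_r$. Conditioning on $X$ shows that
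$$\mathbb E\,\sigma_r(X,Y')\ge\Gamma_{P_r}(p_r,\eta_r).$$
Since $U_{r+1}$ determines $U_r$, the KL divergence of the law of $(U_{r+1},Y)$ from the law of $(U_{r+1},Y')$ equals
$$I_r=H(Y\mid U_r)-H(Y\mid U_{r+1}).$$
Rounding $\sigma_r(X,y)$ down to a multiple of $\xi/4$ gives a function of $(U_{r+1},y)$ with values in $[0,\bar\eta]$. Pinsker's inequality therefore yields
$$\mathbb E\,\sigma_r(X,Y)\ge\Gamma_{P_r}(p_r,\eta_r)-\frac\xi4-\bar\eta\sqrt{I_r/2}.\tag{4}$$
The $I_r$ sum to at most $\ln K$. By the Cauchy–Schwarz inequality and the choice of $R$, the average of $\bar\eta\sqrt{I_r/2}$ over $r$ is at most $\xi/2$.

*Step 4: conclusion.* Assume (2) and (3), and suppose that the hypothesis of Lemma A.2 holds in every round. Since $|\Gamma_{P_r}-\Gamma_{\hat P_r}|\le\bar\eta\,\mathrm{TV}(P_r,\hat P_r)$, the lemma and (4) show that the left side of (3) is at least $\rho+\xi/4-o(1)$. This is a contradiction for large $T$.

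Hence $\min_r\mathcal B(\hat P_r)\le\Psi(L^*+\xi,\rho+\xi,s-2\xi)$. By (2), $L(\hat f)\le\min_r\mathcal B(\hat P_r)+o(1)$. ∎

**Proof of Theorem 3.1(b).**

*Step 1: a reference distribution.* By Lemma A.1, there is a pair $(P,W)$ with
$$\ell(P,W)\le\nu,\qquad C_s(P,W)<\rho,\qquad\mathcal B(P)\ge\Psi(\nu,\rho,s)-\epsilon/2.$$
Let $\mathcal Z_0$ be the finite union of the supports of the $W_{u,y}$. The infimum defining $I(p,W)$ is unchanged if each $\pi_u$ must have full support on $\mathcal Z_0$. By the minimax theorem, there is one such family $(\pi_u)$ for which $k(u,y)=\mathrm{KL}(W_{u,y}\|\pi_u)$ satisfies
$$\rho_0:=\max\{\mathbb E_P[pk]:0\le p\le1,\ \mathbb E_P\,p\le s\}<\rho.$$
Linear programming duality gives $\tau\ge0$ with
$$s\tau+\mathbb E_P(k-\tau)_+=\rho_0.\tag{5}$$
Fix $\rho_1\in(\rho_0,\rho)$. Let $G\ge1$ bound all ratios $W_{u,y}(z)/\pi_u(z)$, as well as the absolute logarithms of the nonzero ones. None of these objects depends on $T$.

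*Step 2: the class.* An input is $x=(u,z_1,\dots,z_N)$ with each $z_j\in\mathcal Z_0$, and $h_j(x)=z_j$. Under $\mathcal D_0$, draw $(U,Y)\sim P$ and then draw $Z_1,\dots,Z_N$ independently from $\pi_U$. The distribution $\mathcal D_j$ is the same, except that $Z_j\sim W_{U,Y}$.

Under $\mathcal D_j$ we have $L^*\le L(h_j)\le\nu$. Its density with respect to $\mathcal D_0$ is $\Lambda_j=W_{U,Y}(Z_j)/\pi_U(Z_j)$. Write $\mathbb P_j$ for the law of a pool drawn from $\mathcal D_j$. Write $Z_{ij}$ and $\Lambda_{ij}$ for the values of $Z_j$ and $\Lambda_j$ on example $i$.

Fix the internal randomness of the algorithm; all bounds below are uniform in it. Let $b=e^{o(T)}$ bound the number of probes. Reveal all pairs $(U_i,Y_i)$ at the start. This only helps the algorithm, and these pairs have the same law under every $\mathbb P_j$. Put $\mu_i=\pi_{U_i}^{\otimes N}$.

At any time, let $A_i\subseteq\mathcal Z_0^N$ be the set of vectors consistent with the answers received about example $i$. It is a singleton if $i$ has been selected. Given the revealed pairs, the current transcript occurs exactly when each example lies in its set $A_i$. Hence the examples remain independent given the transcript, and the likelihood ratio of the transcript under $\mathbb P_j$ and $\mathbb P_0$ is
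$$\prod_{i\text{ selected}}\Lambda_{ij}\ \prod_{i\text{ unselected}}\mathbb E_{\mu_i}[\Lambda_{ij}\mid A_i].\tag{6}$$

*Step 3: few indices are exposed under $\mathbb P_0$.* Say that a probe of example $i$ *exposes* $j$ if, after its answer,
$$\|\mu_i(Z_{ij}\in\cdot\mid A_i)-\pi_{U_i}\|_1>1/T.$$
Since $\mu_i$ is a product measure, the divergences of these $N$ marginals from $\pi_{U_i}$ sum to at most $\mathrm{KL}(\mu_i(\cdot\mid A_i)\|\mu_i)=\ln(1/\mu_i(A_i))$. By Pinsker's inequality, the probe exposes at most $2T^2\ln(1/\mu_i(A_i))$ indices.

Under $\mathbb P_0$, each probe increases $\ln(1/\mu_i(A_i))$ by a nonnegative amount whose conditional mean is a binary entropy. The sum of these increments over all probes has mean at most $b$. It also bounds $\ln(1/\mu_i(A_i))$ for every unselected example at every time. So the probes expose at most $2T^2b^2$ indices in expectation.

Say that the output *exposes* $j$ if $L_{\mathcal D_j}(\hat f)<\mathcal B(P)-1/T$. Under $\mathcal D_0$ the label is independent of the input given $U$, so $L_{\mathcal D_0}(f)\ge\mathcal B(P)$ for every $f$. The functions $\Lambda_j-1$ are orthogonal in $L^2(\mathcal D_0)$ and have squared norm at most $G$. Bessel's inequality gives
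$$\sum_j\big(L_{\mathcal D_j}(f)-L_{\mathcal D_0}(f)\big)^2\le G.$$
So the output exposes at most $GT^2$ indices. If $E_j$ is the event that $j$ is ever exposed, then
$$\sum_{j=1}^N\mathbb P_0(E_j)\le2T^2b^2+GT^2=e^{o(T)}.\tag{7}$$

*Step 4: the likelihood ratio is small until exposure.* Work under $\mathbb P_j$. Suppose the algorithm decides to select example $i$ before $j$ has been exposed. Given the transcript, the law of $Z_{ij}$ is proportional to
$$\mu_i(Z_{ij}=z\mid A_i)\ W_{U_i,Y_i}(z)/\pi_{U_i}(z).$$
This law is within $O(1/T)$ of $W_{U_i,Y_i}$ in total variation, and its support is no larger. Hence $|\ln\Lambda_{ij}|\le G$ almost surely, and the conditional mean of $\ln\Lambda_{ij}$ is at most $k(U_i,Y_i)+O(1/T)$.

Apply the maximal form of Azuma's inequality to the at most $T$ selections. With probability $1-o(1)$, at all times up to the first exposure of $j$,
$$\sum_{i\text{ selected}}\ln\Lambda_{ij}\le\sum_{i\text{ selected}}k(U_i,Y_i)+o(T)\le\tau m+\sum_{i=1}^T\big(k(U_i,Y_i)-\tau\big)_++o(T).$$
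By (5) and the law of large numbers, the right side is at most $(\rho_0+o(1))T$ with probability $1-o(1)$.

At the first exposure, every unselected example contributes at most $1+G/T$ to (6), except possibly the one just probed, which contributes at most $G$. Thus, outside an event of $\mathbb P_j$-probability $o(1)$, the ratio (6) at the first exposure is at most $e^{\rho_1T}$. Summing over the transcripts that end at this exposure gives, uniformly in $j$,
$$\mathbb P_j(E_j)\le o(1)+e^{\rho_1T}\,\mathbb P_0(E_j).$$

By (7) and $N=e^{(\rho+o(1))T}$, we obtain $\frac1N\sum_j\mathbb P_j(E_j)=o(1)$. After averaging over the internal randomness, some $j$ has $\mathbb P_j(E_j)=o(1)$. Outside $E_j$, the risk under $\mathcal D_j$ is at least $\mathcal B(P)-1/T$, which is at least $\Psi(\nu,\rho,s)-\epsilon$ for large $T$. ∎

The final claim of Theorem 3.1 follows from (a), (b) and Lemma A.1 by letting $\xi$ and $\epsilon$ tend to zero, since the loss is bounded.

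### A.2 Proofs for Section 3.2

**Proof of Theorem 3.2.** Let $\phi_s(V)=\min(2V,s)\,\mathrm{kl}(\frac\nu{2V}\|\frac12)$. This function is continuous and strictly increasing on $[\nu,1]$, with $\phi_s(\nu)=0$ and $\phi_s(\frac12)=s\,\mathrm{kl}(\nu\|\frac12)$.

*Lower bound on $\Psi$.* Let $V\in[\nu,\frac12]$. Take one context of mass $2V$, in which two labels are equally likely and $W$ swaps them with probability $\nu/(2V)$. In a second context, the label is fixed and $Z=Y$. The Bayes risk is $V$ and the loss is $\nu$. Choosing $\pi$ uniform on the two labels in the first context shows that $C_s\le\phi_s(V)$. So $\phi_s(V)\le\rho$ implies $\Psi\ge V$.

*Upper bound on $\Psi$.* Let $(P,W)$ have loss at most $\nu$ and Bayes risk $V>\nu$. We show that $C_s(P,W)\ge\phi_s(V)$.

In context $u$, let $y_u$ be a most likely label, with conditional probability $1-e_u$. Define
$$p(u,y_u)=\min\Big(1,\frac{e_u}{1-e_u}\Big),\qquad p(u,y)=1\ \text{ for }y\ne y_u.$$
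The selected mass is $w=\mathbb E\min(1,2e_U)\le2V$.

After selection, $y_u$ is still a most likely label, because every other label has conditional probability at most $\min(e_u,1-e_u)$. So, given $Q=1$, any prediction that is independent of $Y$ given $U$ errs with probability at least $V/w$. The prediction $Z$ errs with probability at most $\nu/w$. By data processing,
$$I(p,W)\ge w\,\mathrm{kl}\Big(\frac\nu w\Big\|\frac Vw\Big)\ge2V\,\mathrm{kl}\Big(\frac\nu{2V}\Big\|\frac12\Big).$$
The second inequality holds because $t\mapsto\mathrm{kl}(t\nu\|tV)$ is convex and vanishes at zero. The rule $\min(1,\frac s{2V})\,p$ has mean at most $s$, so homogeneity gives $C_s\ge\phi_s(V)$.

Together, the two bounds prove the statements about $\Psi$. For the threshold, $V_1<\frac12$ implies $\phi_1(V_1)=\rho$. If $s\ge2V_1$, then $\phi_s(V_1)=\rho$ and $\Psi=V_1$. If $s<2V_1$, then $\phi_s(V_1)<\rho$ and $\Psi>V_1$. ∎

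**Proof of Proposition 1.** Write $\beta=\beta(q)$. For the first claim, take $\gamma(y)=\min(1,\beta/q(y))$ on the support of $q$. Then $\mathbb E_q\gamma\le K\beta$. For a given $z$, either no loss on the support is truncated, or a truncated label alone contributes $\beta$. In both cases the truncated mean is at least $\beta$.

For the second claim, let $z_0$ be a Bayes prediction and let $c=\beta^{1/a}$. Take $\gamma(y)=\min\{1,(\mathsf d(z_0,y)+2c)^a\}$. Minkowski's inequality gives $\mathbb E_q\gamma\le3^a\beta$.

If $\mathsf d(z,z_0)\le2c$, nothing is truncated. Otherwise $2c<1$, and the truncated loss is at least $(2c-\mathsf d(z_0,y))_+^a$. Since $\mathbb E_q\,\mathsf d(z_0,Y)\le c$, Jensen's inequality shows that its mean is at least $c^a=\beta$. ∎

From now on we identify randomized predictions with points in the compact convex hull of the loss vectors. Definition 3.2 continues to hold for them, because $\min(\cdot,\gamma)$ is concave. Hypotheses may therefore be randomized too. Set $\tau=\lambda^2/(12\kappa)$.

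**Lemma A.3.** *Let $\pi$ be a distribution on $\mathcal H$ with full support, and let $x\in\mathcal X$. There are a randomized prediction $\hat z$ and a function $p:\mathcal Y\to[0,1]$ such that the numbers*
$$\Delta(h,y)=\frac\lambda4\Big((1+\lambda)\,\ell(h(x),y)-\ell(\hat z,y)\Big)$$
*satisfy the following for every $y$.*

*(i) If $p(y)=0$, then $\Delta(h,y)\ge0$ for all $h$.*

*(ii) If $p(y)>0$, then $1+\Delta(h,y)/p(y)>0$ for all $h$, and*
$$\mathbb E_{h\sim\pi}\Big[\frac1{1+\Delta(h,y)/p(y)}\Big]\le e^{-\tau}.$$

*Proof.* The unknowns are $\hat z$ and vectors $\omega_y\in[0,\infty)^{\mathcal H}$ with $p(y):=\mathbb E_\pi\,\omega_y\le1$. They range over a compact convex set. Define
$$F_{h,y}=e^\tau\frac{p(y)^2}{\omega_y(h)}-p(y)-\Delta(h,y),$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. Each $F_{h,y}$ is convex, lower semicontinuous and bounded below.

It suffices to find a point at which every $F_{h,y}\le0$. For $p(y)=0$ this is (i). For $p(y)>0$ it reads $1+\Delta(h,y)/p(y)\ge e^\tau p(y)/\omega_y(h)$, which gives (ii).

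The infimum of $\max_{h,y}F_{h,y}$ is attained. Apply the minimax theorem on the convex set where all $F_{h,y}$ are finite. It remains to show that $\inf\mathbb E_\mu F\le0$ for every distribution $\mu(h,y)=q(y)W_y(h)$. This infimum is finite and concave in $\mu$, so we may assume that $\mu$ has full support. Put
$$\alpha_y=\sum_h\sqrt{W_y(h)\pi(h)},\qquad J=\mathbb E_q(1-\alpha_Y^2-\tau)_+,\qquad\bar\ell=\mathbb E_\mu\,\ell(h(x),y),\qquad\beta=\beta(q).$$

Take $\hat z$ to be a Bayes prediction for $q$. If $1-\alpha_y^2>\tau$, take $\omega_y=\sqrt{W_y/\pi}/\alpha_y$. Then $p(y)=1$ and
$$\mathbb E_{W_y}\big[e^\tau/\omega_y-1\big]=-e^\tau(e^{-\tau}-\alpha_y^2)\le-(1-\alpha_y^2-\tau).$$
Otherwise take $\omega_y=0$. With these choices,
$$\mathbb E_\mu F\le-J+\frac\lambda4\big(\beta-(1+\lambda)\bar\ell\big).\tag{8}$$

Let $\gamma$ be given by Definition 3.2, and put $\ell'(h,y)=\min\{\ell(h(x),y),\gamma(y)\}$. Then $\beta\le\sum_{h,y}q(y)\pi(h)\ell'(h,y)$. Decompose $\sqrt\pi=\alpha_y\sqrt{W_y}+v_y$, where $\|v_y\|_2^2=1-\alpha_y^2$. The triangle inequality for the Euclidean seminorm with weights $q(y)\ell'(h,y)$ gives
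$$\sqrt\beta\le\sqrt{\bar\ell}+\sqrt{\mathbb E_q[\gamma(Y)(1-\alpha_Y^2)]}\le\sqrt{\bar\ell}+\sqrt{\tau\kappa\beta+J}.$$
Square this using $(u+v)^2\le(1+\frac\lambda2)u^2+\frac3\lambda v^2$. Since $3\tau\kappa/\lambda=\lambda/4$, we get
$$\Big(1-\frac\lambda4\Big)\beta\le\Big(1+\frac\lambda2\Big)\bar\ell+\frac{3J}\lambda.$$
For $\lambda\le1$ this implies $\beta\le(1+\lambda)\bar\ell+4J/\lambda$. The right side of (8) is therefore nonpositive. ∎

**Algorithm 2: Sequential selection**

Start with $w_1(h)=1$ for all $h\in\mathcal H$. At time $t$:

1. Let $\pi_t\propto w_t$. For each input $x$, Lemma A.3 gives a prediction $f_t(x)$ and probabilities $p_t(x,\cdot)$. Write $\Delta_t(h)$ for the corresponding value of $\Delta$ at $(x_t,y_t)$.
2. Select $(x_t,y_t)$ with probability $p_t=p_t(x_t,y_t)$.
3. If it is selected, set $w_{t+1}(h)=w_t(h)/(1+\Delta_t(h)/p_t)$. Otherwise set $w_{t+1}=w_t$.

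Stop at the first time $t_0$ at which $\lceil\ln(N/\delta)/\tau\rceil$ examples have been selected or the stream ends. Output the uniform mixture $\hat f$ of $f_1,\dots,f_{t_0}$.

**Proof of Theorem 3.3.** The bound on the subset size holds by construction. Let $m_0$ be the number of selected examples. By Lemma A.3(ii), each selection multiplies the total weight by at most $e^{-\tau}$. Hence $w_{t_0+1}(h^*)\le Ne^{-\tau m_0}$.

Let $\mathbb E_t$ denote expectation given the past, and put
$$c_t=\mathbb E_t\,\Delta_t(h^*)=\frac\lambda4\big((1+\lambda)L^*-L(f_t)\big).$$
By Lemma A.3(i),
$$\mathbb E_t\frac{w_t(h^*)}{w_{t+1}(h^*)}=1+\mathbb E_t\big[\Delta_t(h^*)\mathbf 1\{p_t>0\}\big]\le1+c_t\le e^{c_t}.$$
Thus $\exp(-\sum_{i\le t}c_i)/w_{t+1}(h^*)$ is a nonnegative supermartingale that starts at one. By optional stopping and Markov's inequality, with probability at least $1-\delta$,
$$\frac\lambda4\sum_{t\le t_0}\big(L(f_t)-(1+\lambda)L^*\big)\le\ln\frac N\delta-\tau m_0.$$
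If the budget was reached, the right side is nonpositive, so $L(\hat f)\le(1+\lambda)L^*$. Otherwise $t_0=T$, and dividing by $\lambda T/4$ gives the claim. ∎

**Proof of Corollary 3.4.** We may assume $T\ge3$. Use three consecutive blocks of length $T'=\lfloor T/3\rfloor$.

On the first block, run Algorithm 2 with $\lambda=1$ and confidence parameter $\delta/4$. It selects $O(\kappa d)$ examples and returns a predictor $f$ with $L(f)\le2L^*+4d/T'$.

On the second block, select each example with probability $\ell(f(x),y)$. Let $A$ be the number selected plus $2d$. By the Chernoff bounds, with probability at least $1-2e^{-d}\ge1-\delta/2$,
$$\tfrac12T'L(f)+d\le A\le2T'L(f)+3d.$$
In particular, $A=O(L^*T+d)$.

On the third block, run Algorithm 2 on $\mathcal H\cup\{f\}$ with $\lambda=\sqrt{d/A}$ and confidence parameter $\delta/4$. It selects $O(\kappa A)$ examples, and its output satisfies
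$$L(\hat f)\le(1+\lambda)\min\{L^*,L(f)\}+\frac{4d}{\lambda T'}\le L^*+\lambda L(f)+\frac{4d}{\lambda T'}\le L^*+\frac{6\sqrt{dA}}{T'}.$$
The failure probabilities of the three blocks sum to at most $\delta$. ∎

**Proof of Proposition 2.** Use one context with a uniformly distributed label, so that the Bayes risk is $1/K=(1+2\lambda)\nu$. Let $W_y$ give mass $\nu$ to $y$ and spread the rest uniformly over the other labels. Its loss is $\nu$. With $\pi$ uniform,
$$\mathrm{KL}(W_y\|\pi)\le\chi^2(W_y\|\pi)=\frac{(1-K\nu)^2}{K-1}\le\frac{4\lambda^2}{K-1}.$$
Hence $C_s\le4\lambda^2s/(K-1)\le\rho$, and the pair is feasible in Definition 3.1. ∎
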